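# Optimal Dimension–Accuracy Trade-offs for the Logistic Gated Gradient Model on Networks Without Extreme Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Payments between accounts form a flow on a graph, and the gated gradient model describes such a flow using $K$ potentials and $K$ gate parameters per node. It is known that $K=2\Delta$ suffices, where $\Delta$ is the maximum degree, if the gates can imitate arbitrary one-hot vectors. The gate used in practice, however, is a simple logistic one. We determine how the accuracy of this logistic model depends on its dimension. Let $a$ be the arboricity of the graph, let $a\to\infty$, and fix $\varepsilon>0$. If $\ln\Delta\le a^{1-\varepsilon}$ and $K=\lfloor\kappa a\rfloor$ with fixed $0<\kappa<1/2$, the worst-case error over flows bounded by one is $a^{-\kappa/(1-2\kappa)+o(1)}$. At any fixed accuracy $\delta\in(0,1)$, dimension $\Theta(a/\ln a)$ is necessary and sufficient whenever $\ln\Delta\le a^{2-\varepsilon}$. In terms of the degree alone, $2\Delta$ thus becomes $\Theta(\Delta/\ln\Delta)$ at fixed accuracy. The lower bounds hold on every graph. The exponent 2 cannot be raised: we construct networks with $\ln\Delta=O(a^2\ln a)$ on which dimension $(1/4-\varepsilon)a$ cannot even reproduce the directions of a unit flow. All results concern representation with unbounded parameters, not training.

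## 1. Introduction

A transaction network carries one number per edge, while a node representation stores a few numbers per account. The dimension of the representation therefore limits how well the transactions can be described. For the gated gradient model of Ceylan et al. (2021), this raises the question of what accuracy a given dimension can provide.

Theorem 1 of that work gives a first answer: dimension $2\Delta$ suffices for a class of gates able to select any component on each edge. It gives no lower bound, and it does not cover the logistic gate used in the experiments. The choice of gate matters. With completely unrestricted gates, two potentials ordered in opposite ways represent every flow, since the gate itself can store the data. The logistic gate depends only on the node parameters, so its dimension measures the real size of the model.

In this work, we study the least dimension $K(G,\delta)$ with which the logistic model approximates every flow bounded by one to within $\delta\in(0,1)$. For a graph of arboricity $a$, the governing quantity is

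$$\Psi(a,\delta)=\frac{a\ln q}{\ln a+2\ln q},\qquad q=\lceil 1/\delta\rceil. \tag{1}$$

With $\varepsilon>0$ fixed and $a\to\infty$, our contributions are:

1) the lower bound $K(G,\delta)\ge(1-o(1))\Psi$ for every graph and every $\delta$ (Theorem 1);

2) a construction attaining $(1+o(1))\Psi$ when $\ln\Delta\le a^{1-\varepsilon}$ and $\ln\ln a\ll\ln q\le(\ln a)^2$ (Theorem 2);

3) a construction attaining $O_\varepsilon(\Psi)$ for every $\delta$ when $\ln\Delta\le a^{2-\varepsilon}$ (Theorem 3);

4) an explicit network with hubs which shows that the exponent 2 in this condition is optimal (Theorem 4).

## 2. Background

The arboricity of a finite simple graph is the least number of forests that cover its edges. It equals the maximum of $\lceil |E(H)|/(|V(H)|-1)\rceil$ over subgraphs $H$ with at least two nodes (Nash-Williams, 1964). A graph of arboricity at most $a$ has an orientation with out-degrees at most $a$. It also has a node order in which every node has at most $2a$ earlier neighbours. The arboricity is at most $\lceil(\Delta+1)/2\rceil$, and it is at least $\Delta/2$ for regular graphs.

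We use the following consequence of Theorem 2 of Warren (1968). If $s\ge N$ real polynomials in $N$ variables have degree at most $D\ge1$, then the set where none of them vanishes has at most

$$2(4eDs/N)^N \tag{2}$$

connected components. The same bound holds for the number of their strict sign vectors.

We also use four standard probabilistic facts (Alon & Spencer, 2016; Boucheron et al., 2013).

* **Chernoff.** A sum of independent indicators with mean at most $\mu$ exceeds $(1+t)\mu$ with probability at most $e^{-t^2\mu/3}$, for $0<t\le1$.
* **McDiarmid.** If changing one of $N$ independent variables changes $Z$ by at most $c$, then each of $Z-\mathbb EZ\ge t$ and $\mathbb EZ-Z\ge t$ has probability at most $e^{-2t^2/(Nc^2)}$.
* **Efron–Stein.** If changing one of $N$ independent variables moves a vector $X$ by at most $c$ in Euclidean norm, then $\sum_w\operatorname{Var}X_w\le Nc^2/2$.
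* **Local lemma.** Attach independent random variables to the nodes. Suppose each node has a bad event of probability at most $p$, determined by its own variables and those of its neighbours. If $ep(\Delta^2+1)\le1$, some outcome avoids all bad events.

## 3. Related Works

### 3.1. Flow Models and Matrix Completion

Ceylan et al. (2021) extend the gradient flows of combinatorial Hodge theory (Lim, 2020). For gates that approximate one-hot vectors within $\epsilon$, they obtain error $4\epsilon\Delta\|y\|_\infty$ with $K=2\Delta$. Exact fitting of edge data is also studied in low-rank matrix completion, where the rank is bounded using cores of the graph (Bernstein et al., 2018). Our main interest is the regime with fewer parameters than edges, where a generic flow cannot be fitted exactly.

### 3.2. Blocky Decompositions

The closest precedent for the logarithmic saving is that an $N\times N$ Boolean matrix is a linear combination of $O(N/\log N)$ blocky matrices, i.e. matrices made of all-one blocks with disjoint rows and columns (Pudlák & Rödl, 1994; Avraham & Yehudayoff, 2024). Together with Lemma 2 below, this gives Theorem 3 for balanced complete bipartite graphs. The idea of writing many entries with one block comes from this literature.

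Hambardzumyan et al. (2026) allow rank-one blocks. They prove that $\Omega(N/\log N)$ terms are needed for random Boolean matrices and $\Omega(N)$ for generic real matrices. Our results apply to graphs that may contain no short cycles at all, and they identify the leading constant between the discrete and continuous regimes. An effect of very large degrees at fixed arboricity, like that in Sec. 7, is known for star arboricity (Alon et al., 1992).

### 3.3. Proof Techniques

Dimension bounds from sign counting go back to Alon et al. (1985). We need a count that distinguishes the degrees of two groups of variables. General bounds of this kind are given by Basu & Rizzie (2018), but we derive ours directly from Eq. (2). Sec. 5 uses subtractive dither (Roberts, 1962) and the paired-comparison objective of Zermelo (1929). Sec. 7 uses the reweighting method of Chazelle & Welzl (1989).

## 4. Stationary Flow Approximation

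Let $G=(V,E)$ be a finite simple graph. A flow assigns a number $y(i,j)=-y(j,i)$ to each ordered pair of adjacent nodes. With $\sigma(t)=1/(1+e^{-t})$, the logistic gated gradient model is

$$f(i,j)=\sum_{k=1}^K\sigma\big(u_k^{(i)}+u_k^{(j)}\big)\big(z_k^{(j)}-z_k^{(i)}\big). \tag{3}$$

This is Eqs. (3) and (4) of Ceylan et al. (2021). We call each summand a *channel*, and define

$$\operatorname{err}_K(G)=\sup_{\|y\|_\infty\le1}\ \inf_{u,z}\|y-f\|_\infty,\qquad K(G,\delta)=\min\{K\ge1:\operatorname{err}_K(G)\le\delta\}.$$

A flow has *cost* at most $K$ if it is a limit of flows of the form (3). Cost is subadditive and does not increase under scaling.

Throughout, $q=\lceil1/\delta\rceil\ge2$ and $\lambda=\ln a$. Rounding $qy$ to integers shows that $K(G,\delta)$ is at most the largest cost of an integer flow with values in $[-q,q]$.

### 4.1. Building Blocks

Fix a linearly ordered set $L\subseteq V$. A *pattern* is a function $w:L\to\mathbb R$. A node $v\notin L$ can *switch on* a pattern at a position $p\in L$, with a fraction $\theta\in[0,1]$ and an offset $\zeta\in\mathbb R$. The resulting contribution from $v$ to $j\in L$ is

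$$0\ \text{ if }j<p,\qquad \theta\,(w(j)+\zeta)\ \text{ if }j=p,\qquad w(j)+\zeta\ \text{ if }j>p.$$

A switch with $\theta=1$ is called *full*.

**Lemma 1.** *Fix patterns $w_1,\dots,w_k$, with repetitions allowed. Let every $v\notin L$ switch on each of them at most once, with its own positions, fractions and offsets. Consider the flow which equals the total contribution from $v$ to $j$ on each edge with $v\notin L$ and $j\in L$, and which vanishes on all other edges. Its cost is at most $k+1$.*

*Proof.* Identify $L$ with $\{1,\dots,N\}$. By taking limits, we may assume that all fractions lie in $(0,1)$. In channel $t\le k$, give $j\in L$ the parameters $u=M(j-N-1)$ and $z=w_t(j)$. A node that switches on $w_t$ gets $u=M(N+1-p)+\sigma^{-1}(\theta)$ and $z=-\zeta$. Every other node gets $u=M/2$ and $z=0$.

As $M\to\infty$, the edges between $V\setminus L$ and $L$ receive the required contributions. The gates inside $L$ tend to 0 and those inside $V\setminus L$ tend to 1. To cancel the flow inside $V\setminus L$, add one channel with the same $u$ and $z=0$ on $L$, and with $u^{(v)}=M/2$ and $z^{(v)}=-\sum_{t\le k}z_t^{(v)}$ for $v\notin L$. □

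**Lemma 2.** *Partition $L\subseteq V$ into buckets. Let each $v\notin L$ choose at most one bucket and send an amount $\zeta_v$ to each of its neighbours in that bucket. This flow has cost at most 3.*

*Proof.* Order $L$ so that the buckets are intervals, and take two zero patterns. Node $v$ switches on the first fully at the start of its bucket, with offset $\zeta_v$. It switches on the second fully at the first element after the bucket, if there is one, with offset $-\zeta_v$. □

**Lemma 3.** *If $F\subseteq E$ has an orientation with out-degrees at most an integer $b$, then every flow supported on $F$ has cost at most $9b$.*

*Proof.* Split $F$ into $b$ sets with out-degrees at most one. Each set is 3-colourable, since its components have at most one cycle. For each colour, apply Lemma 2 with $L$ the colour class and with singleton buckets. A node whose outgoing edge ends in $L$ chooses that endpoint. □

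In particular, every flow on a graph of arboricity $a$ has cost at most $9a$. We will use Lemma 3 to repair a few edges without disturbing the others.

### 4.2. Lower Bound

**Theorem 1.** *Every graph of arboricity $a$ satisfies $K(G,\delta)\ge(1-o(1))\Psi(a,\delta)$ as $a\to\infty$, uniformly in $G$ and $\delta\in(0,1)$.*

*Proof.* Let $K=K(G,\delta)$. Since $\Psi<a/2$, we may assume $K\le a$. Pass to a subgraph with $n$ nodes and $m>(a-1)(n-1)$ edges. Since $m\le n(n-1)/2$, we have $n>2(a-1)$, and hence $(a-2)n\le m\le an$.

Fix an orientation. Consider the $q^m$ flows with values in $q$ equally spaced levels from $-1$ to $1$. The spacing $2/(q-1)$ exceeds $2\delta$. For each of these flows, choose parameters with error less than half the spacing.

Put $x_k^{(i)}=e^{-u_k^{(i)}}$. For every edge $ij$ and every midpoint $c$ between consecutive levels, form the polynomial

$$\big(f(i,j)-c\big)\prod_{k=1}^K\big(1+x_k^{(i)}x_k^{(j)}\big).$$

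It has degree at most $2K$ in $x$ and at most one in $z$. The chosen parameters give $q^m$ distinct strict sign vectors.

To exploit the low degree in $z$, choose $Z$ larger than all chosen $|z_k^{(i)}|$. Substitute $z_k^{(i)}=Z\,T_{2K}(\xi_k^{(i)})$, where $T_{2K}$ is the Chebyshev polynomial, and add the $Kn$ polynomials $T_{2K}'(\xi_k^{(i)})$ to the family.

Each point of $(-1,1)$ has $2K$ preimages under $T_{2K}$. These are simple, and they are separated by zeros of $T'_{2K}$. The set where no polynomial of the family vanishes therefore has at least $q^m(2K)^{Kn}$ components.

The family has $2Kn$ variables, degrees at most $4K$, and at most $m(q-1)+Kn\le aqn$ members. Applying Eq. (2) with $s=aqn$ gives $q^m(2K)^{Kn}\le2(8eaq)^{2Kn}$. Consequently,

$$(a-2)\ln q\le K\ln\big(500a^2q^2/K\big).$$

For large $a$, this forces $K>a/\lambda^2$. The last logarithm is then at most $\ln a+2\ln q+2\ln\lambda+7$, which proves the theorem. □

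## 5. Attaining the Leading Constant

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $a\to\infty$ along a sequence of graphs of arboricity at most $a$ and of accuracies $\delta$ such that*

$$\ln\Delta\le a^{1-\varepsilon},\qquad \frac{\ln q}{\ln\ln a}\to\infty,\qquad \ln q\le(\ln a)^2.$$

*Then $K(G,\delta)\le(1+o(1))\Psi(a,\delta)$.*

The proof occupies Secs. 5.1–5.4. Each edge is assigned to one endpoint, which writes the flow value on it by switching on patterns. To reach the lower bound, a node must use almost every channel, and must extract information from the fraction, the offset and the order of its switches.

Fix an integer flow $y$ with $|y|\le q$, and set

$$P=\lceil\lambda^2\rceil,\qquad T=\lceil\lambda^6\rceil,\qquad b=\Big\lceil\exp\sqrt{\min\{\lambda,\ln q\}\ln\lambda}\,\Big\rceil,$$

$$r=\Big\lceil\frac{\ln(q\lambda^2)}{\ln b}\Big\rceil,\qquad Q=b^r,\qquad \ell=\Big\lfloor\frac{\lambda-\sqrt\lambda}{\ln(2bT)}\Big\rfloor,\qquad \phi=2r+\ell.$$

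Since $\ln\lambda\ll\ln b\ll\min\{\lambda,\ln q\}$, we have $r\sim\ln q/\ln b\to\infty$ and $\ell\sim\lambda/\ln b\to\infty$. For large $a$, it follows that

$$\phi\le\lambda^2,\qquad Q\ge q\lambda^2,\qquad \ln Q=O(\lambda^2),\qquad a\,\frac{r+2}{\phi}\sim\Psi. \tag{4}$$

Call a probability *negligible* if it is at most $\exp(-a/\lambda^{C})$ for an absolute constant $C$. Since $\ln\Delta\le a^{1-\varepsilon}$, the local lemma applies to bad events of negligible probability.

### 5.1. Assigning Edges to Nodes

**Lemma 4.** *There are heights $h_v\in\mathbb R$ such that $\sum_{j\sim v}\sigma(h_j-h_v)\le a+1$ for every node $v$, and $\sigma(h_j-h_v)$ is irrational on every edge.*

*Proof.* On $[0,\infty)^V$, consider

$$J(h)=\sum_{ij\in E}\ln\big(e^{-h_i}+e^{-h_j}\big)+a\sum_vh_v.$$

Each nonempty set $U=\{v:h_v>t\}$ spans at most $a(|U|-1)$ edges. Integrating over $t$ gives $\sum_{ij\in E}\min\{h_i,h_j\}\le a\sum_vh_v-a\max_vh_v$. Thus $J(h)\ge a\max_vh_v$, and $J$ attains its minimum. There,

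$$0\le\partial J/\partial h_v=a-\sum_{j\sim v}\sigma(h_j-h_v).$$

A small generic perturbation completes the proof. □

Give each node a *class* $\gamma_v\in\mathbb Z_P$ and a *group* $g_v\in\{1,\dots,P\}$, all independent and uniform. An edge is *exceptional* if its endpoints share a class or a group. For any other edge $vj$, let $t\in\{1,\dots,P-1\}$ represent $\gamma_j-\gamma_v$. We say that $v$ *owns* the edge if

$$t/P<\sigma(h_j-h_v).$$

Exchanging the endpoints replaces both sides by their complements to one, so exactly one endpoint owns the edge.

Condition on $\gamma_v$ and $g_v$. For a given group $g$, the events that $j$ lies in $g$ and $v$ owns $vj$ are independent over the neighbours $j$. Their probabilities are at most $\sigma(h_j-h_v)/P$. By Chernoff's inequality and the local lemma, we can fix the classes and groups so that:

* each node owns at most $D=\lceil(1+1/\lambda)(a+1)/P\rceil$ edges into each group;
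* in a fixed orientation with out-degrees at most $a$, each node has at most $4a/P$ exceptional outgoing edges.

Let $L_g$ be the set of nodes in group $g$, ordered first by class and then by increasing height. For $v\notin L_g$, the *list* of $(v,g)$ consists of the neighbours $j\in L_g$ for which $v$ owns $vj$, in this order.

Within each class, the listed neighbours form a final segment of the neighbours of $v$. Hence, in the ordered sequence of neighbours of $v$ in $L_g$, the unlisted ones form at most $P$ consecutive runs.

### 5.2. Encoding One List

Give each node $j$ a *type* $\tau_j\in\{1,\dots,T\}$ and a *dither* $\rho_j\in\{0,\dots,Q-1\}$, all independent and uniform. Fix $(v,g)$ and put

$$Y_j=y(v,j)+\rho_j\in[-Q,2Q],\qquad n_j=Y_j\bmod Q.$$

The pairs $(\tau_j,n_j)$ along the list are independent and uniform, whatever the flow $y$ is.

Node $v$ switches on the pattern $-\rho$ fully, with offset zero, at the first element of its list. It remains to contribute $Y_j$ to each listed $j$. This is done by *requests*. A request is a vector $w\in\mathbb Z^T$, and it is served by switching on the pattern $j\mapsto w(\tau_j)$. In this subsection we assume that all requests can be served.

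Cut the list into *frames* of $\phi$ consecutive elements, leaving fewer than $\phi$ elements at the end. Denote the elements of a frame, in order, by

$$p_1,p_1',\ p_2,p_2',\ \dots,\ p_r,p_r',\ d_1,\dots,d_\ell.$$

We maintain a vector of registers $R\in\{0,\dots,Q-1\}^T$, initially zero. The frame changes $R$ into $R'$ by writing $n_{d_i}$ into coordinate $\tau_{d_i}$ for $i=1,\dots,\ell$ in turn.

Let $R^{[i]}$ take, in each coordinate, its lowest $i$ base-$b$ digits from $R'$ and its other digits from $R$. Thus $R^{[0]}=R$ and $R^{[r]}=R'$. Let $e_i\in\mathbb Z^T$ be the unit vector in coordinate $\tau_{p_i}$ for $1\le i\le r$, and let $e_0=e_{r+1}=0$. Define the states

$$s_{-1}=R,\qquad s_i=R^{[i]}+4Q(e_i-e_{i+1})\quad(0\le i\le r),\qquad s_{r+1}=R'.$$

The frame makes the $r+2$ requests $s_i-s_{i-1}$, for $0\le i\le r+1$. They are switched on as follows:

* request $0$ fully at $p_1$;
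* request $i$ at $p_i$ with a fraction $\theta_i$, for $1\le i\le r$;
* request $r+1$ fully at $d_1$.

Request $i$ has offset $c_i-c_{i-1}$, where $c_{-1}=c_0=c_{r+1}=0$. After request $i$, the patterns and offsets of all requests so far, including those of earlier frames, sum to

$$j\mapsto s_i(\tau_j)+c_i. \tag{5}$$

Call the frame *good* if its $\phi$ types are distinct. In a frame that is not good, take all $c_i=0$ and $\theta_i=1$. In a good frame, take

$$c_i=Y_{p_i'}-R^{[i]}(\tau_{p_i'})\in[-2Q,2Q]\qquad(1\le i\le r).$$

By Eq. (5), the contribution to $p_i'$ is then $Y_{p_i'}$. The contribution to $p_i$ is $(1-\theta_i)A_i+\theta_iB_i$, where

$$A_i=s_{i-1}(\tau_{p_i})+c_{i-1}\le Q-4Q+2Q=-Q,\qquad B_i=s_i(\tau_{p_i})+c_i\ge4Q-2Q=2Q.$$

We can therefore choose $\theta_i\in[0,1]$ so that it equals $Y_{p_i}$. Finally, the contribution to $d_i$ is $R'(\tau_{d_i})=n_{d_i}$.

The encoding is thus correct at $j$ unless $j$ is left over at the end, lies in a frame that is not good, or has $n_j\ne Y_j$. A frame fails to be good with probability at most $\phi^2/T\le\lambda^{-2}$, independently of the other frames. Also, $n_j\ne Y_j$ has probability at most $q/Q\le\lambda^{-2}$, independently over $j$. Except with negligible probability, at most

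$$4D/\lambda^2+\phi \tag{6}$$

elements of the list are encoded incorrectly.

### 5.3. Sharing the Patterns

Each channel can be switched on only once by a node, and all nodes share the same patterns. We now show that one supply of patterns serves almost all requests of every node.

For $1\le i\le r$, the vector $R^{[i]}-R^{[i-1]}$ is $b^{i-1}$ times a vector with at most $\ell$ nonzero entries, each of absolute value less than $b$. The remaining part of a request depends on at most three types. The number $W$ of possible requests therefore satisfies

$$W\le(r+2)T^3(2bT)^\ell\le a\,e^{-\sqrt\lambda}\lambda^{O(1)}.$$

Run the encoding on $\lfloor D/\phi\rfloor$ frames of independent uniform pairs $(\tau,n)$. Let $X_w$ count the requests equal to $w$, and let $\mu_w=\mathbb EX_w$. Requests depend only on these pairs, so $\mu_w$ does not depend on $v$, $g$ or $y$.

In each group, provide $\lceil\mu_w\rceil$ copies of the pattern for $w$. This takes at most $(r+2)D/\phi+W$ patterns. Extend the complete frames of an actual list by independent dummy frames. The number of its requests left unserved is then at most

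$$Z=\sum_w\max\{X_w-\mu_w,0\}.$$

The requests of a frame depend only on its types and on the old and new values of the registers that it writes. Changing one pair $(\tau,n)$ therefore affects at most three frames: its own, the next one that writes to the old type, and the next one that writes to the new type. Hence $X$ moves by at most $c=6(r+2)$ in $\ell_1$ norm, and $Z$ changes by at most $c$.

By the Efron–Stein and Cauchy–Schwarz inequalities,

$$\mathbb EZ\le\sum_w\sqrt{\operatorname{Var}X_w}\le c\sqrt{WD}=o(a/\lambda^{12}).$$

McDiarmid's inequality gives $Z\le a/\lambda^{12}$ except with negligible probability. Taking a union bound over the groups and applying the local lemma, we fix types and dithers for which this bound and Eq. (6) hold for every $(v,g)$.

To serve the remaining requests, give each group $\lceil a/\lambda^{12}\rceil+2P+1$ copies of each of the following *spare* patterns:

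$$0,\qquad \pm\rho,\qquad j\mapsto\pm2^i\,\mathbf 1[\tau_j=\tau]\quad(1\le\tau\le T,\ 0\le i\le\log_2(10Q)).$$

By Eq. (4), there are $O(a/\lambda^4)$ spare patterns per group. All requests and states have integer entries of absolute value at most $10Q$. By binary expansion, the pattern of each is a sum of distinct spare patterns. Switching these on at the same position with the same fraction simulates a single switch, with the zero pattern carrying the offset. The initial pattern $-\rho$ is also taken from the spares.

### 5.4. Completing the Construction

Node $v$ must contribute zero to its unlisted neighbours in $L_g$. At the start of a run of unlisted neighbours, all earlier switches are fully on. Their sum is either zero or of the form $j\mapsto s(\tau_j)+c-\rho_j$, where $s$ is a state.

Node $v$ cancels this sum by full switches of spare patterns at the start of the run. It restores the sum in the same way at its next listed neighbour, if there is one. There are at most $P$ runs, so the spares suffice, and the contributions to listed neighbours are unchanged.

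Apply Lemma 1 to each group and add the $P$ flows. Consider an edge $vj$ owned by $v$. The flow for the group of $j$ gives it the value encoded by $v$. The flow for the group of $v$ gives it zero, since $v$ is unlisted for $j$. All other groups give it zero.

The sum therefore agrees with $y$ except on exceptional edges and on the edges counted in Eq. (6). Direct the former by the fixed orientation and the latter away from their owners. The out-degrees are $O(a/\lambda^2)$, so Lemma 3 repairs these edges at cost $O(a/\lambda^2)$. The total cost is at most

$$P\Big(\frac{(r+2)D}{\phi}+W+O(a/\lambda^4)\Big)+O(a/\lambda^2)=(1+o(1))\Psi,$$

using Eq. (4), $PD\sim a$ and $\Psi=\Omega(a/\lambda)$. This proves Theorem 2. □

### 5.5. Model Interpretation

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $\kappa\in(0,1/2)$. For graphs of arboricity $a\to\infty$ with $\ln\Delta\le a^{1-\varepsilon}$,*

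$$\operatorname{err}_{\lfloor\kappa a\rfloor}(G)=a^{-\kappa/(1-2\kappa)+o(1)}.$$

*Proof.* For fixed $t>0$, Theorems 1 and 2 give $K(G,a^{-t})\sim at/(1+2t)$. The coefficient $t/(1+2t)$ is strictly increasing and equals $\kappa$ at $t=\kappa/(1-2\kappa)$. □

For example, on every $\Delta$-regular graph, dimension $\lfloor\Delta/8\rfloor$ has worst-case error $\Delta^{-1/2+o(1)}$.

The terms of Eq. (1) can be read from the construction. Per channel, a node stores $\ln q$ nats in its offset and $\ln q$ nats in its fraction. It stores a further $\ln a$ nats by choosing where to switch that channel on. Together, its channels must describe about $a$ edge values of $\ln q$ nats each.

## 6. All Accuracies and Larger Degrees

A different construction gives up the leading constant, but covers fixed accuracy and tolerates much larger degrees.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $G$ has arboricity at most $a\ge2$ and $\ln\Delta\le a^{2-\varepsilon}$, then $K(G,\delta)\le C_\varepsilon\Psi(a,\delta)$ for every $\delta\in(0,1)$.*

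*Proof.* We have $\Psi=\Theta(a\min\{1,\ln q/\lambda\})$, and every flow has cost at most $9a$. We may therefore assume that $a$ is large in terms of $\varepsilon$. By binary expansion, it suffices to show that every flow $y$ with values in $\{0,\pm1\}$ has cost $O(a/(\varepsilon\lambda))$.

Let $d=2a$, and order the nodes so that each $v$ has a set $N_v$ of at most $d$ earlier neighbours. Put $\omega=\varepsilon\lambda/100$ and $R=\lceil80d/\omega\rceil$, and choose a prime $B\in[R,2R]$.

**Rounds.** In each round $k=1,\dots,R$, node $j$ has a side in $\{0,1\}$ and a tag $t_{jk}\in\mathbb Z_B$. These are all independent and uniform. Later, $j$ will choose one *shift* $(c_j,c_j')\in\mathbb Z_B^2$, which places it in bucket $t_{jk}+c_j+kc_j'$ in round $k$.

In each round, a node may choose a bucket and a sign. It then sends that signed unit to all its neighbours in the bucket that lie on the other side. By Lemma 2, the net flow of all rounds has cost at most $6R$.

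**A greedy rule.** Fix a node $v$, shifts for the nodes of $N_v$, and a vector $x\in\mathbb Z^{N_v}$ with $\|x\|_2^2\le5d$. For integers $t\ge1$, define $S_{\pm t}=\{j:\pm x_j\ge t\}$. Then

$$x=\sum_{t\ge1}(\mathbf 1_{S_t}-\mathbf 1_{S_{-t}}),\qquad |S_t|+|S_{-t}|\le5d/t^2.$$

The rule finishes as soon as all these sets have size at most $d/\lambda^2$. Until then, in each round it takes a largest set $S$, with ties broken in a fixed way. Write $|S|=\rho d$ and $s=\lceil\omega\rho^{1/3}\rceil$.

Call a bucket *good* if its members in $N_v$ on the side opposite to $v$ form an $s$-element subset of $S$. If a good bucket exists, $v$ chooses the first one, sends the sign of the index of $S$, and deletes these $s$ elements from $S$. Otherwise the round *fails* and $v$ sends nothing.

Initially, the sum of $|S|^{2/3}$ over all sets is at most $2(5d)^{2/3}\sum_tt^{-4/3}\le24d^{2/3}$. By concavity, a successful round lowers it by at least $\frac23s|S|^{-1/3}\ge\frac23\omega d^{-1/3}$. There are thus at most $36d/\omega\le R/2$ successful rounds. If the rule does not finish, at least $R/2$ rounds fail.

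**Failure probability.** Condition on all earlier rounds and on the current side of $v$. Each node of $N_v$ independently lies in a given bucket on the opposite side with probability $p=1/(2B)$. For large $a$, we have $\omega/330\le dp\le\omega/160$. Since $\rho>\lambda^{-2}$, we also have $s\le2\omega\rho^{1/3}$ and $s\le|S|$.

A given bucket is therefore good with probability at least

$$\binom{|S|}{s}p^s(1-p)^d\ge\Big(\frac{\rho^{2/3}}{660}\Big)^{2\omega\rho^{1/3}}e^{-\omega/80}\ge e^{-14\omega}.$$

The last step uses that $t\ln(660/t^2)$ is increasing on $(0,1]$.

Changing the side and tag of one node of $N_v$ changes the number of good buckets by at most two. By McDiarmid's inequality, the round fails with conditional probability at most

$$\exp\big(-B^2e^{-28\omega}/(2d)\big)\le\exp\big(-a^{1-\varepsilon/3}\big).$$

The rule thus fails to finish with probability at most $2^R\exp(-a^{1-\varepsilon/3}R/2)$.

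There are at most $B^{2d}(2\sqrt{5d}+1)^d=e^{O(a\ln a)}$ choices of the shifts and of $x$. The probability that the rule at $v$ fails to finish for some choice is therefore at most $\exp(-a^{2-\varepsilon/2})$. By the local lemma, we can fix sides and tags so that the rule finishes at every node, for all shifts and all admissible $x$.

**Choosing the shifts.** Process the nodes in order. When $v$ is reached, each $j\in N_v$ has already chosen its shift, buckets and signs.

Choose the shift of $v$ uniformly at random. Its buckets in the $R$ rounds are then uniform and pairwise independent. Let $H_j$ count the rounds in which $j$ chose the bucket of $v$. Since $R\le B$, we have $\mathbb EH_j\le1$ and $\mathbb EH_j^2\le2$. Put

$$x_j=y(v,j)+(\text{total amount sent by }j\text{ to }v).$$

Then $|x_j|\le1+H_j$, so $\mathbb E\|x\|_2^2\le5d$. Fix a shift with $\|x\|_2^2\le5d$, and let $v$ run the greedy rule on $x$.

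If $j\in N_v$ belongs to none of the final sets, then $v$ has sent it exactly $x_j$, so the net flow on $vj$ is $y(v,j)$. Choices made by later nodes do not affect this edge. The number of other nodes in $N_v$ is at most

$$\sum_{t\ge1}\min\{2d/\lambda^2,\ 5d/t^2\}=O(d/\lambda).$$

Direct these edges towards their earlier endpoints and apply Lemma 3. The total cost is $6R+O(d/\lambda)=O(a/(\varepsilon\lambda))$. □

**Corollary 2.** *Fix $\delta\in(0,1)$ and let $\Delta\to\infty$. Every graph of maximum degree at most $\Delta$ has $K(G,\delta)=O(\Delta/\ln\Delta)$, and every $\Delta$-regular graph has $K(G,\delta)=\Omega(\Delta/\ln\Delta)$.*

*Proof.* Apply Theorem 3 with $a=\Delta$, and Theorem 1 with $a\ge\Delta/2$. □

## 7. Networks with Hubs

We finally show that the degree condition in Theorem 3 reflects a real limitation of the model. In the following network, every client account receives one unit from each of $a/2$ hubs and pays one unit to each of $a/2$ other hubs.

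**Theorem 4.** *For every $\varepsilon\in(0,1/4)$ and every sufficiently large even $a$, there are a bipartite graph $G$ of arboricity $a$ with $\ln|V|=O_\varepsilon(a^2\ln a)$, and a divergence-free flow $y$ with values $\pm1$, for which the following holds. If $1\le K\le(1/4-\varepsilon)a$, every flow $f$ of the form (3) has an edge with $y(i,j)f(i,j)\le0$. In particular, $\operatorname{err}_K(G)=1$.*

*Proof.* Fix an integer $c\ge4$ with $c+1>1/\varepsilon$. Put $N=a^c$, and take a set $X$ of $N^a$ hubs. For each ordered pair $(I,J)$ of disjoint $a/2$-element subsets of $X$, add a client $v$ adjacent to $I\cup J$. Set $y(v,j)=1$ for $j\in I$ and $y(v,j)=-1$ for $j\in J$.

The flow is balanced at every client, and exchanging $I$ and $J$ shows that it is balanced at every hub. The number of clients lies between $a|X|$ and $|X|^a$, which gives the bound on $|V|$. The edges split into $a$ star forests and number more than $(a-1)(|V|-1)$. Hence the arboricity is $a$.

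Suppose that $f$ has the correct strict sign on every edge. Evaluate Eq. (3) on all client–hub pairs, and let $\chi(v,j)=\mathbf 1[f(v,j)>0]$. A client $v$ *separates* two hubs if $\chi(v,\cdot)$ differs on them.

**Counting sign vectors.** Fix one endpoint and clear the positive denominators in Eq. (3). This gives a polynomial of degree at most $K$ in the $2K$ variables $(e^{-u_k},z_k)$ of the other endpoint. After subtracting a sufficiently small positive constant, its strict signs at the actual nodes determine $\chi$.

By Eq. (2), on any fixed list of $t\ge2K$ hubs, the clients produce at most

$$2(2et)^{2K}\le(8t)^{2K} \tag{7}$$

different vectors of values of $\chi$. The same holds with hubs and clients exchanged.

**Finding a rarely separated pair.** Take any distribution on the clients and any set of at least $|X|/2$ hubs. We claim that some two of these hubs are separated with probability at most $1/N$.

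Otherwise, sample $t=\lceil2N\ln|X|\rceil$ clients independently. Each pair remains unseparated with probability at most $|X|^{-2}$, so some sample separates all pairs. For large $a$ we have $8t\le N^{3/2}$. Eq. (7) then gives $N^a/2\le(8t)^{a/2}\le N^{3a/4}$, a contradiction.

**Finding many pairs.** Give every client weight one. Repeat the following $N$ times. Use the claim to choose two unused hubs that are separated by at most a $1/N$ fraction of the total weight, and double the weight of each client that separates them.

The final total weight is at most $(1+1/N)^N|X|^a\le e|X|^a$. We obtain $N$ disjoint pairs, of which any one client separates at most $\log_2(e|X|^a)\le a^3$.

**The contradiction.** Choose any $a/2$ of these pairs. Put one hub of each pair in $I$ and the other in $J$. Since $f$ has the correct signs, the client $(I,J)$ separates all the chosen pairs.

By Eq. (7), the clients produce at most $(16N)^{2K}$ vectors on the $2N$ paired hubs. Each vector accounts for at most $\binom{a^3}{a/2}$ choices of pairs. Therefore

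$$(16N)^{2K}\ge\binom{N}{a/2}\Big/\binom{a^3}{a/2}\ge(N/a^3)^{a/2}.$$

Since $16N\le a^{c+1}$, this gives

$$K\ge\frac{c-3}{4(c+1)}\,a=\Big(\frac14-\frac1{c+1}\Big)a>\Big(\frac14-\varepsilon\Big)a,$$

contrary to the assumption. Thus every $f$ has error at least one, and the zero flow attains this error. □

## 8. Conclusions

The dimension needed by the logistic gated gradient model is at least $(1-o(1))\Psi(a,\delta)$ on every graph. This bound is asymptotically attained when $\ln\Delta\le a^{1-\varepsilon}$ and $\ln\ln a\ll\ln q\le(\ln a)^2$. It is attained up to a constant factor, at every accuracy, when $\ln\Delta\le a^{2-\varepsilon}$. Just beyond that range of degrees, a network with hubs can require dimension linear in $a$ even for the flow directions.

We have not determined the leading constant at fixed accuracy, nor for degrees between the ranges of Theorems 2 and 3. The constructions use saturated gates and are asymptotic in the arboricity, so they do not predict the behaviour of small, regularised models on held-out transactions. How much of the logarithmic saving survives a bound on the parameters remains open.
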